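# Sharing Information Between State Representations: Regret Bounds in Terms of Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner acts in an unknown environment without resets. It is given a finite class $\Phi$ of maps from histories to states, at least one of which yields a Markov decision process (MDP). Existing algorithms for this problem refute the maps one at a time, and their regret analyses pay for each of them. We show that it suffices to pay for a *linearly independent* subfamily. Our algorithm has regret $\tilde O(\sqrt{H\Gamma T})$ plus a term polylogarithmic in $T$. Here $H$ is one plus the bias span of the MDP, which need not be known, and $\Gamma$ is the largest total size of an independent subfamily. Up to a logarithm, $\Gamma$ never exceeds the total number of state-action pairs, and it can be exponentially smaller. For decision trees of fixed depth $k$ over $n$ features, the regret bound drops from order $\sqrt{n^{2^k-1}T}$ to $\sqrt{n^kT}$, which we show is optimal up to logarithmic factors.

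## 1. Introduction

Reinforcement learning algorithms with regret guarantees usually take the state of the environment as given. Often the learner only has a list of candidate definitions of the state, called *models*, each a function of the interaction history. Under some of them the process is Markovian, and about the others nothing is known. The task is to earn nearly as much as an agent that knows a Markov model and its dynamics. Every model assigns a state to every history, so each trajectory is data for all models. We ask how much this shared data is worth.

**Motivation.** Model classes are typically built from a few components. The U-trees of McCallum (1996), for example, are decision trees over features of the history. With $n$ binary features there are of order $n^{2^k-1}$ trees of depth $k$, but the indicators of all their leaves span a space of dimension at most $(n+1)^k$. Exploiting such overlap is not just a matter of pooling visit counts. A non-Markov model may fit all past data and still fail once its policy is played, and this can happen for one model after another.

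**Previous work.** Write $A$ for the number of actions, $S$ for the total number of states of all models, and $B$ for the size of the largest model. Let $S^\star$ and $D$ be the size and diameter of a Markov model.

Maillard, Munos and Ryabko (2011) introduced the problem and obtained regret of order $T^{2/3}$. The OMS algorithm of Maillard, Nguyen, Ortner and Ryabko (2013) achieves $\tilde O(DS^\star A\sqrt{ST})$. Those authors asked whether passing information between suitably related models can make the dependence on $|\Phi|$ logarithmic. Ortner, Maillard and Ryabko (2014) proved a second bound for OMS, $\tilde O(D^2S^{\star3/2}A\sqrt{|\Phi|T})$.

The best general bound we know of is $\tilde O(D\sqrt{BSAT})$, for the UCB-MS algorithm of Ortner et al. (2019). That paper also replaces $S$ by an "effective size" $S_\Phi$, which for hierarchical classes is the size of the finest model. This refinement concerns the episodes ended by a doubled visit count. Up to $|\Phi|-1$ further episodes end with the rejection of a single model, so as we read the argument it gives $\tilde O(D\sqrt{(BS_\Phi A+|\Phi|)T})$. Regret balancing (Masoumian and Wright, 2024) also pays polynomially for the number of models.

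For a single MDP, the lower bound $\Omega(\sqrt{DSAT})$ of Jaksch et al. (2010) was matched up to logarithms by Zhang and Ji (2019), Boone and Zhang (2024), and Zamir, Zurek and Chen (2026). He, Zhong and Yang (2024) treat large function classes, but assume a known span and a completeness condition that non-Markov models need not satisfy.

**Contribution.** We propose the algorithm BMS (Betting Model Selection). Its regret is $\tilde O(\sqrt{H\Gamma T})$ plus a lower-order term. For every class the leading term is at most $\tilde O(\sqrt{HSAT})$. If the indicators of the states span a space of dimension $d$, it is at most
$$\tilde O\Big(\sqrt{H\,dA\,(BA+\log|\Phi|)\,T}\Big).$$
This answers the question of Maillard et al. (2013) for all classes of low rank. The main step turns a shortfall in reward under one model into evidence against a weighted fraction of all models.

Several ingredients are borrowed:

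- Refuting many hypotheses through their Bellman residuals goes back to Jiang et al. (2017). Linearity of the residual in a pair of value functions was used by Du et al. (2021).
- Our test is a test by betting (Shafer, 2021). Its bets resemble the linear bandit estimator of Dani et al. (2007), combined with the row reweighting of Cohen et al. (2015).
- The variance arguments follow Azar et al. (2017) and Zhang and Ji (2019).
- Capping the span at a level that grows with the horizon is done by Boone and Zhang (2024) and Zamir et al. (2026).

**Outline.** We fix notation in Section 2 and describe BMS in Section 3. The results are stated in Section 4 and proved in Section 5. Section 6 lists open problems.

## 2. Setting

**Environment.** At step $t$ the learner knows the history $h_t=(o_1,a_1,r_1,\dots,o_t)$. It picks an action $a_t$ from a set $\mathcal A$ of size $A$, and receives a reward $r_t\in[0,1]$ and an observation $o_{t+1}$. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for the mean and variance given $(h_t,a_t)$.

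**State representation models.** A model $\phi$ maps histories to a finite set $\mathcal S_\phi$ of size $S_\phi$. Thus $S=\sum_{\phi\in\Phi}S_\phi$ and $B=\max_\phi S_\phi$. A model is *Markov* if the law of $(r_t,\phi(h_{t+1}))$ given $(h_t,a_t)$ depends only on $(\phi(h_t),a_t)$.

We assume that $\Phi$ contains a Markov model $\phi^\star$ whose MDP is weakly communicating. Let this MDP have $S^\star$ states, mean rewards $r(s,a)$, kernel $p$ and optimal average reward $\rho^\star$. By the optimality equation (Puterman, 1994), there is a function $u^\star$ with $\min u^\star=0$ such that
$$q^\star(s,a):=r(s,a)+(pu^\star)(s,a)-u^\star(s)\quad\text{satisfies}\quad\max_aq^\star(s,a)=\rho^\star\ \text{ for all }s.$$
Here $(pu)(s,a)=\sum_{s'}p(s'|s,a)u(s')$. Put $H:=1+\max u^\star$. Then $H\le D+1$ (Bartlett and Tewari, 2009).

**Independent models.** Call $I\subseteq\Phi$ *independent* if there are maps $f_\phi:\mathcal S_\phi\to\mathbb R^{A+1}$ such that the functions $f_\phi\circ\phi$, $\phi\in I$, are linearly independent. Define
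$$\Gamma:=\max_{I\text{ independent}}\ \sum_{\phi\in I}\big(S_\phi A+\log|\Phi|\big).$$
This quantity does not depend on the environment. Singletons are independent, so $\Gamma\ge BA$.

The *rank* $d$ of $\Phi$ is the dimension of the span of all indicators $h\mapsto\mathbf 1\{\phi(h)=s\}$. An independent set has at most $(A+1)d$ members. Hence
$$\Gamma\le\min\Big\{SA+|\Phi|\log|\Phi|,\ \ (A+1)\,d\,\big(BA+\log|\Phi|\big)\Big\}.\tag{1}$$

**Problem description.** The learner knows only $\Phi$ and $\mathcal A$. It seeks to minimize the regret $\Delta(\phi^\star,T):=T\rho^\star-\sum_{t\le T}r_t$.

## 3. Algorithm

**High-level overview.** BMS maintains an upper estimate $\bar\rho$ of $\rho^\star$, a precision $\varepsilon$ and a tolerance $\tau$. Each *episode* tests whether the target $g=\max\{\bar\rho-\varepsilon,0\}$ can be attained.

The models are sorted by size into *blocks*, the nonempty sets $\{\phi:2^j\le S_\phi<2^{j+1}\}$. An episode gives each block a *trial*, which consists of at most $M$ *runs*. In a run one model, the *leader*, chooses the actions, while the algorithm bets on the prediction errors of all models in the block. The bets are chosen so that their weighted average reproduces the leader's error. If rewards stay below $g$, the total weight of the block must therefore fall. The weight of a Markov model cannot fall much unless $g>\rho^\star$.

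---

**Algorithm 1: BMS.** Input: $\Phi$, horizon $T$, confidence $\delta\in(0,1)$, initial tolerance $\tau_0\ge16$.

Set $\bar\rho=\varepsilon=1$ and $\tau=\tau_0$. Repeat the following episode, stopping after $T$ steps.

1. Set $g:=\max\{\bar\rho-\varepsilon,0\}$.
2. Perform a trial on each block in turn, stopping early if one returns *long* or *noisy*.
3. After *long*, halve $\varepsilon$. After *noisy*, double $\tau$. If every trial returned *reject*, set $\bar\rho:=g$; should this make $\bar\rho=0$, act arbitrarily from then on.

**Trial on a block.** Give each model weight $W(\phi)=1$. Repeat the following run $M$ times.

1. Choose an admissible hypothesis for each model. A model without one is dropped for the rest of the trial. If no model is left, return *reject*.
2. Normalize the remaining weights to a distribution $\mu$. Determine the leader, and declare all remaining models *active*.
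3. Play greedily for the leader's hypothesis. After each step, *suspend* for the rest of the run every active model that meets (5). Let $\ell$ be the current length of the run and $Y=\sum(g-r_t)$ its current shortfall. End the run as soon as
$$|Y|\ge\tau,\qquad\text{or}\qquad\ell\varepsilon\ge\tau/2,\qquad\text{or}\qquad\mu(\text{suspended})>1/(2m).$$
4. If $\ell\varepsilon\ge\tau/2$, return *long*. Otherwise update the weights by (6).

After $M$ runs, return *noisy* if at least $M/4$ of them ended with $Y\le-\tau$. Otherwise return *reject*.

---

**Details.** For a block, $m$ is one plus the largest cardinality of an independent subset of it. With an absolute constant $c\ge1$ fixed in Lemma 6, set
$$L=54\log\frac{2\Gamma T}{\delta},\quad M=\lceil10^6c^2\Gamma L^3\rceil,\quad\Lambda=c\tau L,\quad\eta=\frac{\tau}{2000\,m\Lambda^2},\quad\lambda=\frac1{4mT^2}.$$
All free choices are made by fixed measurable rules.

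**Admissible hypotheses.** Let $H_\phi=\tau/(8S_\phi)$. A *hypothesis* for $\phi$ is a pair of functions
$$q:\mathcal S_\phi\times\mathcal A\to[-H_\phi,\bar\rho],\qquad u:\mathcal S_\phi\to[0,H_\phi],$$
such that $\max_aq(s,a)\ge g$ for all $s$. Playing greedily means maximizing $q(\phi(h_t),\cdot)$. The *residual* of the hypothesis is
$$e_t(\phi)=q(\phi(h_t),a_t)-r_t+u(\phi(h_t))-u(\phi(h_{t+1})).$$
Note that $|e_t(\phi)|\le\tau/2$. The hypothesis is *admissible* if, for every $(s,a)$,
$$\Big|\sum_ie_i(\phi)\Big|\le\Big(L\sum_ie_i(\phi)^2\Big)^{1/2}+\tau L.\tag{2}$$
The sums range over all earlier steps $i$ with $(\phi(h_i),a_i)=(s,a)$, whichever model chose the action. We write $N_\phi(s,a)$ for the number of these steps at the start of the run.

**The leader and the bets.** View each residual as a function of the transition $(h_t,a_t,r_t,h_{t+1})$. It equals $-r_t$ plus a fixed linear map applied to the $\mathbb R^{A+1}$-valued function $(q,u)\circ\phi$. So the residuals of a block span a space of bounded functions of dimension at most $m$. Choosing and rescaling $m$ spanning functions, we can write
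$$e_t(\phi)=\langle x_\phi,y_t\rangle,\qquad\|y_t\|\le1,$$
with vectors $x_\phi\in\mathbb R^m$ that are fixed at the start of the run.

For coefficients $\alpha_\phi\in[0,1]$, let $G=\lambda I+\sum_\phi\mu(\phi)\alpha_\phi x_\phi x_\phi^\top$. Choose $\alpha$ to maximize $\sum_\phi\alpha_\phi$ subject to
$$\alpha_\phi\,x_\phi^\top G^{-1}x_\phi\le m\quad\text{for all }\phi.\tag{3}$$
The feasible set is compact and contains $0$. The *leader* is any model $\hat\phi$ with $\alpha_{\hat\phi}=1$.

A leader exists, by the following variant of Theorem 2 of Cohen et al. (2015). The $\mu$-average of the left side of (3) is $\operatorname{tr}(I-\lambda G^{-1})<m$, so some constraint is strict. If the corresponding $\alpha_\phi$ were below $1$, a small increase would preserve that constraint by continuity. It would preserve the others because $G$ grows. This contradicts maximality.

Let $G_t$ be $G$ with the sum restricted to the models active at step $t$. The *bet* on $\phi$ and its total variation are
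$$w_t(\phi)=\alpha_\phi\,x_\phi^\top G_t^{-1}x_{\hat\phi},\qquad\bar w(\phi)=\sum_t|w_t(\phi)-w_{t-1}(\phi)|.\tag{4}$$
The sum is over the steps of the run, with $w=0$ before its first step.

**Suspension and weight update.** With sums over the steps of the current run at which $\phi$ was active, $\phi$ is suspended once
$$\Big|\sum_te_t(\phi)\Big|>\Lambda\qquad\text{or}\qquad\nu(\phi):=\sum_t\frac1{\max\{1,N_\phi(\phi(h_t),a_t)\}}\ge1.\tag{5}$$
In particular $\nu(\phi)\le2$ always. A suspended leader continues to choose the actions.

At the end of the run, let $X(\phi)=\eta\sum_tw_t(\phi)e_t(\phi)$, again summed over the active steps. Let $b(\phi)=3\eta\Lambda\bar w(\phi)$. The update is
$$W(\phi)\leftarrow W(\phi)\,\exp\big(b(\phi)^2-X(\phi)\big)\,2^{-\mathbf 1\{\phi\text{ was suspended}\}}.\tag{6}$$

**Unknown horizon and span.** The *parameter-free* version restarts BMS in stages $i=1,2,\dots$, discarding all statistics. Stage $i$ has horizon $T_i=2^i$, confidence $2^{-i}\delta$ and initial tolerance $\tau_0=\max\{16,\sqrt{T_i/\Gamma}/L_i^2\}$, where $L_i$ is the value of $L$ in that stage.

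## 4. Main result

Below, $C$ denotes an absolute constant.

**Theorem 1.** *With probability at least $1-\delta$, parameter-free BMS satisfies, for all $T\ge1$,*
$$\Delta(\phi^\star,T)\le CL^5\sqrt{H\Gamma T}+\min\big\{T,\ CL^4(HS^\star)^2\Gamma\big\},$$
*where $L=54\log(2\Gamma T/\delta)$. In particular, by (1), the leading term is*
$$\tilde O\Big(\sqrt{H\,T\,\min\big\{SA,\ dA(BA+\log|\Phi|)\big\}}\Big).$$

The theorem follows from a bound in terms of the noise of the Markov model alone,
$$V_T:=\sum_{t\le T}\mathrm{Var}_t\big(r_t+u^\star(\phi^\star(h_{t+1}))\big).$$

**Theorem 2.** *Run BMS with horizon $T$ and $\tau_0\ge16HS^\star$. With probability at least $1-\delta$,*
$$\max_{t\le T}\Delta(\phi^\star,t)\le C\big(L^5\sqrt{\Gamma V_T}+L^7\Gamma\tau_0\big)\qquad\text{and}\qquad V_T\le9HT+16H^2L.$$

**Comparison with OMS and UCB-MS.** The following comparisons ignore logarithmic factors, of which our bounds have more.

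Since $\min\{x,y\}\le\sqrt{xy}$, Theorem 1 gives $\tilde O(HS^\star\sqrt{\Gamma T})$ at every horizon. Even when $\Gamma\approx SA$, this improves the bound of Maillard et al. (2013) by a factor $\sqrt A$. The leading term improves that bound by $S^\star\sqrt{DA}$, and the general bound for UCB-MS by $\sqrt{DB}$. Overlap between models yields a further factor $\sqrt{SA/\Gamma}$. The bound of Ortner et al. (2014) is not comparable with ours, since it can be smaller when $\Phi$ contains models far larger than $\phi^\star$.

If a bound $\bar H\ge H$ is known, take $\tau_0=16\bar HB$ in Theorem 2. The regret is then $\tilde O(\sqrt{\Gamma V_T}+\bar HB\Gamma)$. Since regret is at most $T$, it is also $\tilde O(\sqrt{\bar HB\Gamma T})$ at every horizon. For a deterministic Markov model it is polylogarithmic in $T$, however erratic the other models are.

For $|\Phi|=1$, Theorem 1 reads $\tilde O(\sqrt{HSAT}+H^2S^3A)$, which is the prior-free bound of Zamir et al. (2026). By the lower bound of Jaksch et al. (2010), the leading term cannot be improved as a function of $H$, $\Gamma$ and $T$.

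**Examples.** Suppose a model reads one of $n$ sensors, each with $N$ levels, and splits the levels into two groups of equal size. The number of models is exponential in $N$, and no state contains another. The common refinement of the models has $N^n$ states. Yet $d\le nN$, so $\Gamma\le(A+1)nN(2A+N+\log n)$.

Next, let $\Phi_{n,k}$ consist of all decision trees of depth at most $k$ over an observation in $\{0,1\}^n$, with the leaves as states. For fixed $k$ and $A$, a bound containing $\sqrt{|\Phi|T}$ is of order at least $\sqrt{n^{2^k-1}T}$. Leaf indicators are polynomials of degree at most $k$, and $|\Phi_{n,k}|\le(n+1)^{2^k}$. Hence
$$\Gamma\le(A+1)(n+1)^k\,2^k\big(A+\log(n+1)\big).$$
For fixed $k$, $A$ and $H$, BMS therefore has regret $\tilde O(\sqrt{n^kT})$. The exponent of $n$ is optimal.

**Proposition 3.** *Let $1\le k<n$, $A\ge2$, $K=\binom nk(A-1)$ and $T\ge\binom nk^2K$. For every strategy there is an environment that has a Markov model in $\Phi_{n,k}$ with $H\le2$, and in which the expected regret is at least $\sqrt{KT}/32$.*

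## 5. Regret analysis of the BMS strategy

Section 5.1 shows, by a deterministic argument, that a rejected block has lost almost all its weight. Section 5.2 shows that $\phi^\star$ keeps enough weight to prevent this when $g\le\rho^\star\le\bar\rho$. Section 5.3 derives Theorems 1 and 2, and Section 5.4 proves Proposition 3.

We always have $\tau\ge16$ and $g\in[0,1]$. By the stopping rule, at every point of a run,
$$|Y|\le\tau+1,\qquad\ell\varepsilon\le\tau/2+1.\tag{7}$$

### 5.1 Poor rewards lower the total weight

**Control of the bets.** The bets reproduce the leader's residual, and suspensions change them only moderately.

**Lemma 1.** *At every step of a run,*
$$\Big|e_t(\hat\phi)-\sum_{\phi\text{ active}}\mu(\phi)w_t(\phi)e_t(\phi)\Big|\le\frac1T.$$
*Moreover, $\bar w(\phi)\le3m$ for all $\phi$, and $\sum_\phi\mu(\phi)\bar w(\phi)^2\le9m$.*

*Proof.* Put $\tilde x_\phi=\sqrt{\alpha_\phi}\,G^{-1/2}x_\phi$. By (3) and the definition of $G$,
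$$\|\tilde x_\phi\|^2\le m,\qquad\sum_\phi\mu(\phi)\tilde x_\phi\tilde x_\phi^\top\preceq I.\tag{8}$$
Before any step of the run, the suspended mass is at most $1/(2m)$. Therefore
$$\tilde G_t:=G^{-1/2}G_tG^{-1/2}=I-\sum_{\phi\text{ suspended}}\mu(\phi)\tilde x_\phi\tilde x_\phi^\top\succeq I/2.$$
Let $v_t=\tilde G_t^{-1}\tilde x_{\hat\phi}$. Then $\|v_t\|\le2\sqrt m$. Since $\alpha_{\hat\phi}=1$, we also have $w_t(\phi)=\sqrt{\alpha_\phi}\langle\tilde x_\phi,v_t\rangle$ and
$$\sum_{\phi\text{ active}}\mu(\phi)w_t(\phi)x_\phi=(G_t-\lambda I)G_t^{-1}x_{\hat\phi}=x_{\hat\phi}-\lambda G^{-1/2}v_t.$$
The last term has norm at most $2\sqrt{\lambda m}=1/T$. Taking the inner product with $y_t$ gives the first claim.

At the first step, $\|v_t\|\le\sqrt m$. For consecutive steps of the run,
$$\|v_{t+1}-v_t\|=\big\|\tilde G_{t+1}^{-1}(\tilde G_t-\tilde G_{t+1})v_t\big\|\le4\sqrt m\,\|\tilde G_t-\tilde G_{t+1}\|.$$
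By (8), the operator norms on the right sum to at most $m\cdot\frac1{2m}$. So the path of $v_t$, started from $0$, has length at most $3\sqrt m$.

For any vector $v$, (8) gives $|\langle\tilde x_\phi,v\rangle|\le\sqrt m\|v\|$ and $\sum_\phi\mu(\phi)\langle\tilde x_\phi,v\rangle^2\le\|v\|^2$. Apply these bounds to the increments of the path. The triangle inequality, pointwise and in $L^2(\mu)$, gives the two remaining claims. ∎

**Control of the total weight.**

**Lemma 2.** *If a trial completes $M$ runs and returns reject, its final total weight is at most $|\Phi|e^{-M\eta\tau/8}$.*

*Proof.* Consider one run. The partial sums of $e_t(\phi)$ have absolute value at most $\Lambda$ before the last active step, and at most $2\Lambda$ at that step. Summation by parts and Lemma 1 give
$$|X(\phi)|\le b(\phi)\le9\eta\Lambda m\le1/4.$$
It follows that $\frac12\le e^{b^2-X}\le1-X+3b^2$. So (6) multiplies the total weight by a factor
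$$F\le1-\sum_\phi\mu(\phi)X(\phi)+3\sum_\phi\mu(\phi)b(\phi)^2-\tfrac14\mu(\text{suspended}).$$
The leader plays actions with $q\ge g$, and its $u$-terms telescope. Hence $\sum_te_t(\hat\phi)\ge Y-\tau/8$. By Lemma 1,
$$\sum_\phi\mu(\phi)X(\phi)\ge\eta(Y-\tau/8-1),\qquad3\sum_\phi\mu(\phi)b(\phi)^2\le243\,\eta^2\Lambda^2m\le\eta\tau/8.$$
Using $\tau\ge16$, we obtain
$$\log F\le\eta\big(\tfrac38\tau-1-Y\big)-\tfrac14\mu(\text{suspended}).$$
By (7), this is always at most $\frac{11}8\eta\tau$. It is at most $-\frac58\eta\tau$ if $Y\ge\tau$. The same holds if the suspended mass exceeds $1/(2m)$, because $1/(8m)\ge2\eta\tau$.

In a rejecting trial, at least $3M/4$ runs end in one of these two ways. Dropping models only lowers the total weight. The claim follows from $\frac14\cdot\frac{11}8-\frac34\cdot\frac58=-\frac18$. ∎

### 5.2 Markov models pass the test

From now on assume $\tau_0\ge16HS^\star$. Then $H_\star:=\tau/(8S^\star)\ge2H$. Call a run or trial *valid* if $\rho^\star\le\bar\rho$ during it.

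**Initial decomposition.** Write $s_t=\phi^\star(h_t)$ and $q^\star_t=q^\star(s_t,a_t)$. The variables
$$\xi_t=q_t^\star-r_t+u^\star(s_t)-u^\star(s_{t+1})$$
are martingale differences with $|\xi_t|\le H$. Their conditional variance is a function $\sigma^2(s_t,a_t)$. For an interval $J$, let $V(J)=\sum_{t\in J}\sigma^2(s_t,a_t)$. Thus $V([1,T])=V_T$.

In a run in which $\phi^\star$ holds a hypothesis $(q,u)$, put $z=u-u^\star$ and
$$\beta(s,a)=(q-q^\star)(s,a)+z(s)-(pz)(s,a),\qquad\zeta_t=(pz)(s_t,a_t)-z(s_{t+1}).$$
Writing $\beta_t=\beta(s_t,a_t)$, we have
$$e_t(\phi^\star)=\beta_t+\xi_t+\zeta_t.\tag{9}$$
Here $|\zeta_t|\le2H_\star$, and during the run $\zeta_t$ is a martingale difference. Let $\omega(s,a)$ be the variance of $z$ under $p(\cdot|s,a)$.

**Concentration.** We use a standard Freedman-type inequality.

**Lemma 3.** *Let $\chi_1,\dots,\chi_T$ be martingale differences with $|\chi_t|\le1$. With probability at least $1-\delta/(10\Gamma^2)$, every interval $J$ satisfies*
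$$\Big|\sum_J\chi_t\Big|\le\sqrt{LQ}+L,$$
*both for $Q=\sum_J\mathrm{Var}_t(\chi_t)$ and for $Q=\sum_J\chi_t^2$.*

*Proof.* For $|x|\le\frac12$ we have $e^x\le1+x+x^2$ and $e^{x-x^2}\le1+x$. So for $|\theta|\le\frac12$ and either choice of $Q$, the variable $\exp(\theta\sum_J\chi_t-\theta^2Q)$ has mean at most $1$.

Apply Markov's inequality with a union bound over $J$, both choices of $Q$, and $\theta=\pm2^{-i}$ for $1\le i\le T$. This gives $|\sum_J\chi_t|\le|\theta|Q+L'/|\theta|$, where $L'=\log(40\Gamma^2T^3/\delta)\le L/9$. The best $\theta$ on the grid gives at most $3\sqrt{L'Q}+4L'$. ∎

**Lemma 4.** *Let $Z_t,Z_{t+1}\in[0,R]$ for all $t$ in an interval $J$, with $Z_t$ determined by $h_t$. Suppose the conclusion of Lemma 3 holds on $J$ for $(Z_{t+1}^2-\mathbb E_tZ_{t+1}^2)/R^2$. Then*
$$\sum_J\mathrm{Var}_t(Z_{t+1})\le4R\sum_J(Z_t-\mathbb E_tZ_{t+1})^++8R^2L.$$

*Proof.* Call the left side $Q$, and write
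$$\mathrm{Var}_t(Z_{t+1})=\big[\mathbb E_tZ_{t+1}^2-Z_{t+1}^2\big]+\big[Z_{t+1}^2-Z_t^2\big]+\big[Z_t^2-(\mathbb E_tZ_{t+1})^2\big].$$
Since $\mathrm{Var}_t(Z_{t+1}^2)\le4R^2\mathrm{Var}_t(Z_{t+1})$, the first brackets sum to at most $2R\sqrt{LQ}+R^2L\le Q/2+3R^2L$. The second brackets telescope to at most $R^2$. The third bracket is at most $2R(Z_t-\mathbb E_tZ_{t+1})^+$. Rearranging gives the claim. ∎

We work on the event that the conclusion of Lemma 3 holds for all of the following sequences.

- For each $(s,a)$, restricted to the steps that visit it: $\xi_t/H$, $(\xi_t^2-\sigma^2(s,a))/H^2$, and $\mathbf 1\{s_{t+1}=s'\}-p(s'|s,a)$ for each $s'$.
- The sequences $\xi_t/H$ and $\zeta_t/\tau$.
- The sequence $\eta w_t(\phi^\star)(\xi_t+\zeta_t)$, restricted to the steps at which $\phi^\star$ is active. It is bounded by $3m\eta\tau\le1$.
- The three sequences needed to apply Lemma 4 in Lemma 5, in Lemma 6 and in Section 5.3.

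Each term uses the quantities of the run containing step $t$, which are known before that step. A term is set to zero where it is undefined. There are at most $S^\star A(S^\star+2)+6\le10\Gamma^2$ sequences, so the event has probability at least $1-\delta$.

**Control of the noise.** The stopping rule alone limits the noise in a run, whichever model leads it.

**Lemma 5.** *Every initial segment $J$ of a valid run satisfies*
$$V(J)\le80\tau^2L,\qquad\Big|\sum_J\xi_t\Big|\le10\tau L,\qquad\sum_J(\bar\rho-q_t^\star)\le12\tau L.$$
*If the shortfall over $J$ is at most $-\tau$, then also $\tau\le4\sqrt{LV(J)}+4HL$.*

*Proof.* Let $Y_t$ be the shortfall of the run before step $t$. By (7), $Z_t=\tau+H+Y_t-u^\star(s_t)$ lies in $[0,3\tau]$. We have
$$\mathrm{Var}_t(Z_{t+1})=\sigma^2(s_t,a_t),\qquad Z_t-\mathbb E_tZ_{t+1}=q_t^\star-g\le\varepsilon.$$
Lemma 4 and (7) give the first bound. Lemma 3 gives $|\sum_J\xi_t|\le\sqrt{LV(J)}+HL$, and hence the second.

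By telescoping, the shortfall $Y$ over $J$ satisfies
$$\Big|Y-\sum_J(g-q_t^\star)-\sum_J\xi_t\Big|\le H.\tag{10}$$
Thus $\sum_J(\bar\rho-q_t^\star)\le|J|\varepsilon+Y+10\tau L+H\le12\tau L$.

If $Y\le-\tau$, then (10) gives $\sum_J\xi_t\le-\tau+|J|\varepsilon+H\le-\tau/4$. This proves the last claim. ∎

**Control of the estimation error.**

**Lemma 6.** *For a sufficiently large absolute constant $c$, the following holds. Let $J$ be an initial segment of a valid run on which $\phi^\star$ is active, and let $\nu$ be the value of $\nu(\phi^\star)$ after $J$. Then*
$$\Big|\sum_Je_t(\phi^\star)\Big|\le\Lambda,\qquad\sum_J|\beta_t|\le\Lambda\sqrt\nu,\qquad\sum_J\mathrm{Var}_t(\xi_t+\zeta_t)\le\Lambda^2.$$

*Proof.* In this proof, $\lesssim$ hides absolute constants that do not depend on $c$.

*One state-action pair.* Fix $(s,a)$ with $N$ visits before the run, and omit $(s,a)$ from the notation. Evaluate (9) at these visits using the current hypothesis. This gives vectors $e=\beta\mathbf 1+\xi+\zeta$ in $\mathbb R^N$. By Lemma 3,
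$$\Big|\sum_i\xi_i\Big|\le\sqrt{LN\sigma^2}+HL,\qquad\|\xi\|^2\le2N\sigma^2+2H^2L.$$
The number $N(s')$ of transitions to $s'$ satisfies $|N(s')-Np(s')|\le\sqrt{LNp(s')}+L$. In particular $N(s')\le2Np(s')+2L$. Moreover,
$$\sum_i\zeta_i=\sum_{s'}\big(N(s')-Np(s')\big)\big(pz-z(s')\big),\qquad\|\zeta\|^2=\sum_{s'}N(s')\big(pz-z(s')\big)^2.$$
With Cauchy–Schwarz, this yields
$$\Big|\sum_i\zeta_i\Big|\le\sqrt{LNS^\star\omega}+2S^\star H_\star L,\qquad\|\zeta\|^2\le2N\omega+8S^\star H_\star^2L.$$
Only the counts were used here, so these bounds hold although $z$ depends on the data.

Admissibility (2) now gives
$$N|\beta|\le\sqrt{LN}\,|\beta|+\sqrt L\big(\|\xi\|+\|\zeta\|\big)+\tau L+\Big|\sum_i\xi_i\Big|+\Big|\sum_i\zeta_i\Big|.$$
If $N\ge4L$, absorb the first term into the left side and use $S^\star H_\star=\tau/8$. If $N<4L$, use $|\beta|\le\tau$. In both cases, with $N^+=\max\{1,N\}$,
$$|\beta|\lesssim\sqrt{\frac{L(\sigma^2+S^\star\omega)}{N^+}}+\frac{\tau L}{N^+}.$$

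*Summing over the run.* Let $E=\sum_J|\beta_t|$ and $U=\sum_J\omega(s_t,a_t)$. By Cauchy–Schwarz,
$$E\lesssim\sqrt{L\nu\,\big(V(J)+S^\star U\big)}+\tau L\nu.\tag{11}$$
To bound $U$, apply Lemma 4 to $Z_t=H_\star-z(s_t)\in[0,2H_\star]$. Here
$$Z_t-\mathbb E_tZ_{t+1}=q(s_t,a_t)-q_t^\star-\beta_t\le(\bar\rho-q_t^\star)+|\beta_t|,$$
and the right side is nonnegative. By Lemma 5, $U\le8H_\star(12\tau L+E)+32H_\star^2L$. Therefore
$$S^\star U\le13\tau^2L+\tau E.\tag{12}$$

Insert (12) and $V(J)\le80\tau^2L$ into (11). Since $\nu\le2$, we get $E\lesssim\tau L\sqrt\nu+\sqrt{\tau L\nu E}$. Solving for $E$ gives $E\lesssim\tau L\sqrt\nu$.

Then (12) gives $U\lesssim\tau^2L$. So the variance in the statement is at most $2V(J)+2U\lesssim\tau^2L$. Lemma 3 gives $|\sum_J\zeta_t|\le\sqrt{LU}+\tau L\lesssim\tau L$. By (9) and Lemma 5, $|\sum_Je_t(\phi^\star)|\lesssim\tau L$. Take $c$ larger than the implied constants. ∎

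**Putting all steps together.**

**Lemma 7.** *A valid trial on the block of $\phi^\star$ with $g\le\rho^\star$ does not return reject.*

*Proof.* The pair $(q^\star,u^\star)$ is a hypothesis for $\phi^\star$, and it is admissible by Lemma 3. So $\phi^\star$ is never dropped, and a rejection can only occur after $M$ runs.

Index these runs by $k$. Write $X_k$, $b_k$, $\bar w_k$ and $\nu_k$ for the quantities of $\phi^\star$ in run $k$. By Lemma 6, and since $|w_t(\phi^\star)|\le\bar w_k$, the active steps of run $k$ satisfy
$$\sum_t\mathrm{Var}_t\big(\eta w_t(\xi_t+\zeta_t)\big)\le\frac{b_k^2}9,\qquad\eta\sum_t|w_t\beta_t|\le\frac{b_k\sqrt{\nu_k}}3\le\frac{b_k^2}2+\nu_k.$$
Apply Lemma 3 over the whole trial, and use $\sqrt{LQ}+L\le Q+2L$. Together with (9), this gives
$$\sum_kX_k\le\sum_kb_k^2+\sum_k\nu_k+2L.$$
By Lemma 6, $\phi^\star$ is suspended in run $k$ only if $\nu_k\ge1$. Hence its final weight satisfies
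$$\log W(\phi^\star)\ge-2\sum_k\nu_k-2L.$$

Suppose a pair has $N$ visits before a run and $v$ visits during the active steps of that run. Then $v/\max\{1,N\}\le2$. Since $x\le2\log(1+x)$ on $[0,2]$,
$$\frac v{\max\{1,N\}}\le\frac{2v}{N+1}\le4\log\frac{N+v+1}{N+1}.$$
Summing over runs and pairs gives $\sum_k\nu_k\le4S^\star A\log(T+1)\le S^\star AL$. Therefore $\log W(\phi^\star)\ge-4S^\star AL$.

If the trial rejected, Lemma 2 would imply $M\eta\tau/8\le4L(S^\star A+\log|\Phi|)$. That is,
$$M\le64000\,c^2L^3\,m\,(S^\star A+\log|\Phi|).$$
The block contains an independent set of $m-1\ge m/2$ models, each with at least $S^\star/2$ states. So $m(S^\star A+\log|\Phi|)\le4\Gamma$. This contradicts the choice of $M$. ∎

### 5.3 Regret analysis

**All runs are valid.** Initially $\bar\rho=1\ge\rho^\star$. By Lemma 7, a valid episode sets $\bar\rho:=g$ only if $g>\rho^\star$. By induction every run is valid, and every such update lowers $\bar\rho$ by exactly $\varepsilon$.

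By (7), the regret over any initial segment of a run is therefore
$$\ell(\rho^\star-g)+Y\le\ell\varepsilon+Y\le2\tau.\tag{13}$$

**The number of runs.** The outcome *long* requires $T\varepsilon\ge8$, and *noisy* requires $\tau\le T$. So each of them occurs at most $\log_2T$ times.

While $\varepsilon=1$ we have $g=0$, and $\bar\rho$ is not lowered. If a run has length $\ell\ge\tau/(2\varepsilon)$, Lemma 5 gives $\ell(\bar\rho-\rho^\star)\le12\tau L$, and hence $\bar\rho-\rho^\star\le24L\varepsilon$. Once $\varepsilon$ has been halved, $\bar\rho$ can therefore be lowered at most $48L$ times before the next halving.

This gives $O(L^2)$ episodes. There are at most $1+\log_2\Gamma\le L$ blocks, so the number of runs is $O(L^3M)$.

**The size of the tolerance.** Suppose $\tau$ is doubled. Then at least $M/4$ disjoint runs ended with $Y\le-\tau$. One of them, $J$, has $V(J)\le4V_T/M$. By the last claim of Lemma 5, the tolerance never exceeds
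$$\tau_{\max}=\tau_0+16\sqrt{LV_T/M}+8HL.$$

**Summing over runs and episodes.** By (13), the regret at any time up to $T$ is
$$O(L^3M\tau_{\max})=O\big(L^5\sqrt{\Gamma V_T}+L^7\Gamma\tau_0\big).$$
To bound $V_T$, apply Lemma 4 on $[1,T]$ to $Z_t=H-u^\star(s_t)\in[0,H]$. Here $Z_t-\mathbb E_tZ_{t+1}=q_t^\star-r(s_t,a_t)\le1$. So
$$V_T\le2\sum_t\mathrm{Var}_t(r_t)+2\big(4HT+8H^2L\big)\le9HT+16H^2L.$$
This proves Theorem 2. ∎

**Putting all steps together.** Consider the parameter-free version. Call stage $i$ *large* if $T_i\ge256L_i^4(HS^\star)^2\Gamma$.

In a large stage, $\tau_0=\sqrt{T_i/\Gamma}/L_i^2\ge16HS^\star$ and $HL_i\le T_i$. Theorem 2 applies conditionally on the past. It bounds the regret of every initial part of the stage by $O(L_i^5\sqrt{H\Gamma T_i})$. The failure probabilities sum to at most $\delta$.

Every stage begun by time $T$ has $T_i\le2T$ and $L_i\le3L$. Summing a geometric series, the large stages contribute $O(L^5\sqrt{H\Gamma T})$. The lengths of the other stages are distinct powers of two, each $O(L^4(HS^\star)^2\Gamma)$. These stages thus contain at most $\min\{T,CL^4(HS^\star)^2\Gamma\}$ of the first $T$ steps, and each step has regret at most $1$. This proves Theorem 1. ∎

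### 5.4 The lower bound for decision trees

We embed a bandit problem and follow the argument of Auer et al. (2002).

**The environments.** The observations that occur are the $\binom nk$ vectors with exactly $k$ ones, and the first is drawn uniformly. One action redraws the observation uniformly. The other $A-1$ actions leave it unchanged.

In the reference environment all rewards are Bernoulli$(\frac12)$. There are $K\ge2$ pairs $(o,a)$ in which $a$ is not the redrawing action. Environment $(o,a)$ raises the mean reward of that pair by $\gamma=\frac18\sqrt{K/T}$.

Take the tree that queries the $k$ nonzero coordinates of $o$ in turn and stops at the first zero. It separates $o$ from all other observations that occur. It is a communicating Markov model of environment $(o,a)$, with $\rho^\star=\frac12+\gamma$. The optimality equation is solved by $u^\star=\binom nk\gamma$ at the leaf of $o$ and $u^\star=0$ elsewhere. The assumption on $T$ then gives $H\le2$.

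**Change of measure.** In the reference environment, some pair $(o,a)$ is played at most $T/K$ times in expectation. The Kullback–Leibler divergence from the reference law of the trajectory to its law in environment $(o,a)$ is then at most $4\gamma^2T/K=1/16$.

By Pinsker's inequality, the expected number of plays of the pair in environment $(o,a)$ is at most $T/K+T/\sqrt{32}\le3T/4$. The expected regret is therefore at least $\gamma T/4=\sqrt{KT}/32$. This proves Proposition 3. ∎

## 6. Outlook

Our results are statistical. BMS keeps a weight for each model and solves a nonconvex feasibility problem to find its hypothesis. Whether the same regret is attainable in time polynomial in the rank remains open. We have not tried to optimize constants or logarithmic factors.

We do not claim that $\Gamma$ determines the minimax regret of every individual class. For decision trees, the leading term of the upper bound and the lower bound still differ by a factor that depends on $k$ and $A$. More generally, it would be interesting to know whether the product $dA(BA+\log|\Phi|)$ in (1) can be reduced to $dA$ times a logarithm.

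Finally, natural continuous classes, such as threshold discretizations, have infinite rank. They call for an approximate notion of independence, for which the regularization parameter $\lambda$ offers a starting point.
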